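# Cholesky factorisation of matrices of shift operators on graphs with cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Cholesky factors of $M^*M$, where $M$ has a row for each vertex of a graph, a column for each edge, and a single weighted shift at each incidence. Factors that are polynomial in the shifts and have a memoryless diagonal were known to exist for trees. We prove that on every connected graph with $m$ edges there is a polynomial factor with at most one diagonal entry that is not memoryless, and with at most $5m$ fill-in entries. In general the exception cannot be removed, and the linear order cannot be improved. If the columns must also allow back substitution with memoryless pseudoinverses, the worst-case number of exceptional columns equals the largest number of vertex-disjoint cycles with non-zero net delay. We apply the results to discounted linear quadratic regulation, without input penalty, of connected transportation networks of any topology.

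## 1 Introduction

This paper extends a polynomial Cholesky factorisation for matrices of shift operators from trees to arbitrary graphs. These matrices describe networks in which a commodity moves between storage sites with delays. Factorising them is one way to solve the associated linear quadratic regulator (LQR) problem.

Let $M$ be the vertex–edge matrix of a graph $\mathcal G$, with a weighted shift at each incidence. Adlercreutz and Pates [1], motivated by the transportation problem in [3], ask for a permutation $P$ and a lower triangular $L$ with

$$LL^*=(MP)^*MP. \tag{1}$$

The entries of $L$ must be polynomials in the shift $q$ and its adjoint, and the diagonal entries must be memoryless. Their Theorem 1 states that this is possible for every $M$ precisely when $\mathcal G$ is a tree. They also show that the factor then has no fill-in.

Hansson and Löfberg [2] solve the Riccati equation of the transportation problem in closed form on directed trees, and leave graphs with cycles open. For a single operator, Savchuk and Schmüdgen [4] prove that every positive semi-definite polynomial in $q,q^*$ equals $y^*y$ for another such polynomial $y$. This does not give triangular factors of matrices, because elimination divides by the pivots. Such factors can indeed fail to exist (Section 2.4).

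Our main contribution is to show that cycles obstruct (1) only slightly, and to measure the obstruction exactly. As an illustration, the triangle matrix

$$M=\begin{bmatrix}-1&0&q^*\\ q^*&-1&0\\0&q^*&-1\end{bmatrix}$$

is one of the counterexamples in [1]. Nevertheless $M^*M=LL^*$ with

$$L=\begin{bmatrix}\sqrt2&0&0\\ -\frac1{\sqrt2}q^*&\theta&0\\ -\frac1{\sqrt2}q&-(q^*+\frac12q^2)\theta^{-1}&\alpha-\frac1{\sqrt3}q^3\end{bmatrix}. \tag{2}$$

Here $\theta$ and $\alpha$ multiply by the sequences $(\sqrt2,\sqrt{3/2},\sqrt{3/2},\dots)$ and $(1,1/\sqrt2,1/\sqrt3,1/\sqrt3,\dots)$. Only the last pivot has memory.

Theorem 1 shows that one such pivot suffices on every connected graph, however many cycles it has, and that the fill-in can be kept linear. Theorem 2 imposes the further property that back substitution needs when $M^*M$ is singular. The worst-case number of exceptions is then a cycle packing number. In particular, when all cycles have zero net delay, a factor of the form required in [1] always exists.

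Several ingredients are classical. Balance and switching come from the theory of gain graphs [5], and the height function in [2] is an instance of the potentials used below. Plane rotations in sparse factorisation go back to [6], the use of block triangular form to reduce fill-in to [7], and nested dissection to [8]. Eliminating leaves first is the method of [1].

Section 2.1 proves the two main theorems. Section 2.2 treats back substitution, Section 2.3 the sparsity of the factors in Theorem 2, and Section 2.4 the limits of the approach. Section 3 gives the application to control.

## Notation

### Basic notation

We write $\ell_{2+}$ for the real square-summable sequences $(y[0],y[1],\dots)$, and $*$ and $+$ for the adjoint and the pseudoinverse. Graphs have $n$ vertices and $m\ge1$ edges. Parallel edges are allowed, but loops are not.

### Shift operators

The shift is $(qy)[t]=y[t+1]$, so that $qq^*=1$. As in [1], $\mathbb R[q,q^*]$ is the span of the operators $q^{*i}q^j$, and $\mathbb R_\infty$ is the span of the operators $q^{*i}q^i$.

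The elements of $\mathbb R_\infty$ are the multiplications by eventually constant sequences $\alpha[t]$. We call them *memoryless*, and write $\alpha[\infty]$ for the limit. Their square roots and pseudoinverses are taken pointwise. Every operator whose matrix has finitely many non-zero entries lies in $\mathbb R[q,q^*]$, since the $q^{*i}(1-q^*q)q^j$ are the matrix units.

A *monomial of delay $d$* is $q^{*d}\alpha$ for $d\ge0$, or $\alpha q^{-d}$ for $d<0$, where $\alpha\in\mathbb R_\infty$. Its *limit coefficient* is $\alpha[\infty]$. Products of monomials are monomials, and their delays add.

The *symbol* $\hat Y(\zeta)$ of a matrix $Y$ over $\mathbb R[q,q^*]$ is obtained by replacing $q^*$ with $\zeta$ and $q$ with $\zeta^{-1}$. It describes the action of $Y$ at large times. Symbols respect sums and products, the symbol of $Y^*$ is $\hat Y(1/\zeta)^\top$, and memoryless operators have constant symbols. We use two standard facts about Toeplitz operators and their finite rank perturbations [9].

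- If $Y\succeq\epsilon I$, then $\hat Y\succeq\epsilon I$ on the unit circle.
- If $Y$ is square and $\hat Y$ is invertible on the unit circle, then $Y$ is Fredholm, and so has closed range.

## 2 Results

### 2.1 A factorisation for graphs with cycles

We work with the matrices of [1], but keep track of their delays.

**Definition 1.** A *delay pattern* $d$ on $\mathcal G$ assigns an integer $d_{ve}$ to each vertex $v$ and edge $e\ni v$. The set $\mathbb M_{\mathcal G,d}$ consists of the $n\times m$ matrices in which $M_{ve}$ is a monomial of delay $d_{ve}$ if $v\in e$, and zero otherwise. The set $\mathbb M_{\mathcal G}$ is the union over all $d$. We call $M$ *non-degenerate* if its $2m$ limit coefficients are non-zero.

The *net delay* of a cycle $v_0,e_1,v_1,\dots,e_l,v_l=v_0$ is $\sum_i(d_{v_ie_i}-d_{v_{i-1}e_i})$. The cycle is *balanced* if this is zero.

A *factor* of $M$ is a lower triangular $L$ over $\mathbb R[q,q^*]$ that satisfies (1) for some permutation $P$. We number the edges in the order given by $P$. A *fill-in entry* is a non-zero $L_{ij}$ for which $e_i$ and $e_j$ have no common vertex.

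**Theorem 1.** *Let $\mathcal G$ be connected.*

*(i) Every $M\in\mathbb M_{\mathcal G}$ has a factor with at most one diagonal entry outside $\mathbb R_\infty$ and at most $5m$ fill-in entries. For a tree, both numbers can be taken to be zero.*

*(ii) Suppose that $\mathcal G$ has a cycle. If $M$ is non-degenerate and no cycle is balanced, then every factor of $M$ has a diagonal entry outside $\mathbb R_\infty$. Such an $M$ always exists.*

*(iii) If $\mathcal G$ is a cycle of length $m\ge3$, there is an $M\in\mathbb M_{\mathcal G}$ all of whose factors have at least $m-3$ fill-in entries.*

The matrix $M^*M$ is singular whenever $m>n$. A memoryless pivot is then useful for back substitution only if the entries below it can be divided by it. The next definition records this property, which the algorithm of [1] provides on trees.

**Definition 2.** Column $j$ of a factor is *regular* if $L_{jj}\in\mathbb R_\infty$ and $L_{ij}=L_{ij}L_{jj}^+L_{jj}$ for all $i$.

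Equivalently, $L_{jj}\in\mathbb R_\infty$ and the output of row $j$ of $L^*$ vanishes at every time $t$ with $L_{jj}[t]=0$. A zero column is regular.

**Theorem 2.** *For any graph $\mathcal G$, delay pattern $d$ and integer $k\ge0$, the following are equivalent.*

*(i) $\mathcal G$ does not contain $k+1$ vertex-disjoint unbalanced cycles.*

*(ii) Every $M\in\mathbb M_{\mathcal G,d}$ has a factor in which at most $k$ columns fail to be regular.*

**Remark 1.** Some delay pattern makes all cycles unbalanced, as the proof of Theorem 1(ii) shows. The worst case over $\mathbb M_{\mathcal G}$ is therefore the largest number of vertex-disjoint cycles in $\mathcal G$. The proof of Theorem 2 also shows that one irregular column suffices when $\mathcal G$ is connected and $M$ is non-degenerate.

**Remark 2.** The necessity proof in [1] pads a cycle matrix with zero columns, and asserts that this does not affect factorisability. That step fails without regularity. If a zero column is placed in front of the triangle matrix, the last column of (2) can be moved into the new first position. The diagonal becomes $0,\sqrt2,\theta,0$, which is memoryless. The conclusion in [1] is nevertheless correct for connected graphs, by Theorem 1(ii).

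#### 2.1.1 Reduction to real vectors

Both constructions start from a numbering of the edges in which all cycles of $F=\{e_1,\dots,e_f\}$ are balanced. There are then integers $\phi_v$ and $p_j$ with

$$\phi_v+d_{ve_j}=p_j\qquad(v\in e_j,\ j\le f).$$

To find them, solve these equations along a spanning forest of $F$. Balance gives the remaining equations. After adding a constant, we may assume that all $\phi_v$ and all $\phi_v+d_{ve}$ are non-negative. Put

$$X=\operatorname{diag}(q^{*\phi_v})\,MP,$$

so that $X^*X=(MP)^*MP$. For $j\le f$, column $X_j$ acts by

$$(X_jz)[t]=a_j[t]\,z[t-p_j].$$

Here $a_j[t]\in\mathbb R^n$ is eventually constant, is supported on $e_j$, and vanishes for $t<p_j$. Let $S_j$ be the vertex set of the component containing $e_j$ in the graph with edges $e_1,\dots,e_j$.

Throughout, Gram–Schmidt returns the zero vector whenever its input depends linearly on the earlier inputs.

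**Lemma 1.** *Let $g_1,\dots,g_m\in\mathbb R^n$ be pairwise orthogonal, each of length one or zero. Suppose that, for every $j$, all coefficients of the Laurent polynomial $\hat X_j$ lie in the span of $g_1,\dots,g_j$. Then $M$ has a factor with the following properties.*

*(a) For $j\le f$ we have $L_{jj}\in\mathbb R_\infty$. Column $j$ is regular if $g_j=0$ or $g_j^\top a_j[\infty]\ne0$. If $g_j$ is supported on $S_j$, then $L_{ij}=0$ whenever $e_i$ does not meet $S_j$.*

*(b) For $j\ge f+2$ we have $L_{ij}=0$ whenever $g_j^\top\hat X_i=0$. If $g_j^\top\hat X_j$ has at most one non-zero coefficient, then $L_{jj}\in\mathbb R_\infty$.*

*Proof.* Choose $s$ larger than every delay in $X$, and so large that from time $s$ onwards the output of $X$ is given by its symbol. Define vectors $g_j[t]$ as follows.

- For $t\ge s$, put $g_j[t]=g_j$.
- For $t<s$, obtain $g_1[t],\dots,g_f[t]$ from $a_1[t],\dots,a_f[t]$ by Gram–Schmidt, and put $g_j[t]=0$ for $j>f$.

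Define rows $Y_j$ and a matrix $E$ over $\mathbb R[q,q^*]$ by

$$(Y_jz)[t]=g_j[t]^\top(Xz)[t],\qquad (Ez)[t]=\Big(I-\sum_jg_j[t]g_j[t]^\top\Big)(Xz)[t].$$

Orthogonality at each time gives

$$X^*X=\sum_jY_j^*Y_j+E^*E. \tag{3}$$

The first $j-1$ entries of $Y_j$ vanish. For output times $t\ge s$ this is the hypothesis, and for $t<s$ it follows from the construction.

In the same way, $(Ez)[t]=0$ for $t\ge s$, and the first $f$ columns of $E$ vanish. So $Ez$ consists of $ns$ real numbers, each depending on finitely many samples of $z$. List these numbers as the first $ns$ samples of a scalar sequence, followed by zeros. This defines a row $E'$ over $\mathbb R[q,q^*]$ with $E'^*E'=E^*E$, whose first $f$ entries vanish. If $f=m$, then $E=0$.

We now define the rows $R_j$ of $L^*$.

For $j\le f$, put $R_j=q^{p_j}Y_j$. Since $g_j[t]=0$ for $t<p_j$, we have $R_j^*R_j=Y_j^*Y_j$. The diagonal entry multiplies by $g_j[t+p_j]^\top a_j[t+p_j]$, so it is memoryless. Under either condition in (a), this number vanishes only when $g_j[t+p_j]=0$, which proves regularity. Each $a_i[t]$ with $i\le j$ is supported either inside or outside $S_j$. Hence $g_j[t]$ is supported on $S_j$ for $t<s$, and the last claim in (a) follows.

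If $f<m$, put $R_{f+1}=E'+q^{*ns}Y_{f+1}$. The two terms have orthogonal ranges, so

$$R_{f+1}^*R_{f+1}=E^*E+Y_{f+1}^*Y_{f+1}.$$

For $j\ge f+2$, the output of $Y_j$ vanishes before time $s$, and is afterwards given by $g_j^\top\hat X$. If $g_j^\top\hat X_j=c\zeta^\delta$ with $c\ne0$, then $0\le\delta<s$. In that case put $R_j=q^\delta Y_j$, whose diagonal entry is memoryless. Otherwise put $R_j=Y_j$. In both cases $R_j^*R_j=Y_j^*Y_j$, and (b) holds.

The rows $R_j$ form an upper triangular matrix, and (3) gives (1). ∎

#### 2.1.2 Proof of Theorem 1

**Part (i): the ordering.** Repeatedly delete a vertex of degree one together with its edge, and list the edges in order of deletion. For a tree this lists all edges, and we take $f=m$.

Otherwise there remains a connected graph of minimum degree at least two, which we call the core. Let $C=v_1\cdots v_l$ be a shortest cycle. Continue the list with the path $v_1v_2,\dots,v_{l-1}v_l$. The edges listed so far form a forest, which we take as $F$. Let $e_{f+1}$ be the remaining edge of $C$.

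Next, starting from the vertices of $C$, repeatedly list a core edge that joins a vertex already reached to a new one. This produces $e_{f+2},\dots,e_n$. All other edges come last.

**The vectors.** Add the edges of $F$ one at a time to the empty graph. For each component $S$ we maintain a unit vector $h_S$ supported on $S$. Initially these are the coordinate vectors.

Suppose that $e_j$ joins $S$ and $S'$. In the plane spanned by $h_S$ and $h_{S'}$, choose an orthonormal basis $g_j,h_{S\cup S'}$ with $h_{S\cup S'}\perp a_j[\infty]$. The other vectors $h$ vanish on $e_j$. After this step, $g_1,\dots,g_j$ and the current vectors $h$ form an orthonormal basis of $\mathbb R^n$. Therefore $a_j[\infty]$ lies in the span of $g_1,\dots,g_j$. Also, $g_j$ is supported on $S_j$.

When $\mathcal G$ is not a tree, one component of $F$ contains $C$, and each other component contains exactly one core vertex. Let $g_{f+1}$ be the vector $h$ of the component containing $C$. For $f+2\le j\le n$, let $g_j$ be the vector $h$ of the component newly reached by $e_j$. Put $g_j=0$ for $j>n$.

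The vectors $g_1,\dots,g_n$ form an orthonormal basis. For $f<j\le n$, the vectors $g_{j+1},\dots,g_n$ vanish on $e_j$. So Lemma 1 applies. For $f+2\le j\le n$, the vector $g_j$ is non-zero on at most one end of $e_j$, so $g_j^\top\hat X_j$ has at most one term. Hence every diagonal entry, except possibly $L_{f+1,f+1}$, is memoryless.

**The fill-in.** If $e_j$ is a deleted edge, then $S_j$ consists of its surviving end and of vertices already deleted. Every later edge that meets $S_j$ contains that end, so column $j$ has no fill-in. This settles the case of a tree.

For $f+2\le j\le n$, the only core vertex on which $g_j$ can be non-zero is an end of $e_j$. All later edges are core edges, so again there is no fill-in. Columns after the $n$th vanish. Column $f+1$ has at most $m-l$ entries below the diagonal.

It remains to consider the path edges. For $e_j=v_iv_{i+1}$, the core vertices in $S_j$ are $v_1,\dots,v_{i+1}$. If $l=2$, there is no fill-in. Suppose $l\ge3$. Among the edges of $C$, only $e_{f+1}$ gives fill-in, and it does so in at most $l-3$ columns.

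Let $b$ be the number of other core edges that meet $C$. Each shares a vertex with some path edge, so it gives at most $l-2$ fill-in entries in these columns. We claim that

$$(l-2)\,b\le4(m-l). \tag{4}$$

Put $\lambda=\lfloor(l+1)/4\rfloor$. Then $\lambda\ge1$, $4\lambda\ge l-2$ and $2\lambda\le\lceil l/2\rceil$. The cycle $C$ has no chords. Contract it to a vertex $o$ in the core. A cycle of the resulting graph is either a cycle of $\mathcal G$, or becomes one on adding at most $\lfloor l/2\rfloor$ edges of $C$. Its length is therefore at least $\lceil l/2\rceil\ge2\lambda$.

All vertices other than $o$ have degree at least two. So each of the $b$ edges at $o$ extends to a path from $o$ with $\lambda$ edges. If two of these paths shared an edge, their union would contain a cycle of length at most $2\lambda-1$. The paths are thus edge-disjoint, and $\lambda b\le m-l$. This proves (4).

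The total fill-in is at most $l+4(m-l)+(m-l)\le5m$.

**Part (ii).** Take any factor. Let $j$ be the first index for which $e_1,\dots,e_j$ contain a cycle $C$. This cycle is unique.

For $\zeta\ne0$, all entries of $\hat M(\zeta)$ at incidences are non-zero. The edges taking part in a linear dependence among the columns can therefore have no vertex of degree one. So any dependence among the first $j$ columns is supported on $C$.

The square submatrix on $C$ has determinant $c\zeta^a+c'\zeta^{a'}$, where $cc'\ne0$ and $a-a'$ is the net delay up to sign. Since $a\ne a'$, the first $j$ columns are dependent at some complex $\zeta_0\ne0$, and independent at all but finitely many points.

It follows that the leading $j\times j$ minor of the symbol of (1) vanishes at $\zeta_0$, but is positive at almost every point of the unit circle. This minor equals

$$\prod_{i\le j}\hat L_{ii}(\zeta)\hat L_{ii}(1/\zeta),$$

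which would be constant if all diagonal entries were memoryless.

For existence, give the $i$th column of $M$ the entries $-1$ and $(q^*)^{2^i}$. Every net delay is a signed sum of distinct powers of two, and so is non-zero.

**Part (iii).** Let $M$ be the real circulant matrix with entries $2$ and $-1$ in each column. Then $M^\top M$ is positive definite, and its non-zero off-diagonal entries are negative and form an $m$-cycle. For any factor, $\hat L(1)$ is the real Cholesky factor of $P^\top M^\top MP$, up to signs of columns.

Elimination can only decrease the off-diagonal entries, so no cancellation occurs. Eliminating a vertex from a cycle of length at least four creates one new entry and leaves a shorter cycle. This happens $m-3$ times. ∎

#### 2.1.3 Proof of Theorem 2

**(i) ⇒ (ii) for $k=0$.** Take $f=m$, with the edges in any order. Obtain the $g_j$ from the $a_j[\infty]$ by Gram–Schmidt. By Lemma 1(a), all columns are regular.

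**(i) ⇒ (ii) for $k\ge1$.** Call an edge *live* if both its limit coefficients are non-zero. The components of the graph of live edges partition the vertices into *blocks*. Every column of $\hat M$ is supported within one block.

Let $T$ be a spanning forest of the live edges. Removing leaves shows that its columns in $\hat M$ are independent over the field $\mathbb R(\zeta)$. Extend $T$ to an edge set $H$ whose columns form a basis of the column space of $\hat M$.

The columns of a component of $H$ are independent and supported on its vertices. The component therefore has no more edges than vertices, and so contains at most one cycle. Thus the cycles of $H$ are vertex-disjoint, and the number $k'$ of unbalanced ones is at most $k$.

From each unbalanced cycle of $H$, remove an edge not in $T$. Let $F$ be the rest of $H$, in any order. Number the removed edges $e_{f+1},\dots,e_{f+k'}$, and put the edges outside $H$ last. Passing from $\hat MP$ to $\hat X$ only scales rows, so it changes neither supports nor dependences.

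Obtain $g_1,\dots,g_f$ from the $a_j[\infty]$ by Gram–Schmidt. For $1\le i\le k'$, let $K$ be the block that supports $\hat X_{f+i}$. At most $|K|$ columns of $H$ are supported in $K$, and $|K|-1$ of them belong to $T$. So $e_{f+i}$ is the only other one. This has two consequences:

- The $k'$ blocks are distinct.
- The vectors $a_j[\infty]$ supported in $K$ span a hyperplane of $\mathbb R^K$.

Let $g_{f+i}\in\mathbb R^K$ be a unit normal of this hyperplane, and put $g_j=0$ for $j>f+k'$.

The hypothesis of Lemma 1 holds for $j\le f+k'$ by construction. A real vector orthogonal to all the $g_j$ annihilates the columns of $\hat X$ in $H$, and hence all its columns. So the hypothesis holds for every $j$.

In the resulting factor, the first $f$ columns are regular, and the columns after position $f+\max(k',1)$ vanish. At most $\max(k',1)\le k$ columns are irregular. If $\mathcal G$ is connected and $M$ is non-degenerate, there is only one block, so $k'\le1$.

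**(ii) ⇒ (i).** Suppose that there are $k+1$ vertex-disjoint unbalanced cycles. On each of their edges, take unweighted shifts of the prescribed delays, with opposite signs at the two ends. Set all other entries of $M$ to zero.

Each cycle gives a square block of $\hat M$. This block is singular at $\zeta=1$, and non-singular at all but finitely many points. So the rank of $\hat M$ varies by at least $k+1$ on the unit circle. By (1), the same is true of $\hat L$ for any factor $L$.

Suppose that $L$ has $\kappa$ irregular columns, and $\rho$ regular columns with $L_{jj}[\infty]\ne0$. The symbols of these $\rho$ columns are independent at every $\zeta\ne0$, by triangularity. The other regular columns have zero symbol, by Definition 2. Hence

$$\rho\le\operatorname{rank}\hat L(\zeta)\le\rho+\kappa, \tag{5}$$

and $\kappa\ge k+1$. ∎

### 2.2 Computing with the factors

The constructions above need only finitely many operations on real matrices and Laurent polynomials. We now show how the factors are used to solve equations.

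#### 2.2.1 The invertible case

In this case the exceptional pivot needs only two terms, as in (2).

**Theorem 3.** *Let $\mathcal G$ be connected, let $M\in\mathbb M_{\mathcal G}$, and suppose that $M^*M$ is invertible. Then $\mathcal G$ has at most one cycle, and the factor in Theorem 1(i) can be chosen with all diagonal entries invertible. If there is a cycle, with net delay $\pm\delta$ and $\delta\ge0$, we can also take $L_{jj}\in\mathbb R_\infty$ for $j<m$ and*

$$L_{mm}=\alpha+\beta q^\delta,\qquad\alpha,\beta\in\mathbb R_\infty.$$

*Proof.* We have $M^*M\succeq\epsilon I$ for some $\epsilon>0$. So $\hat M(1)$ has independent columns, and $m\le n$. Thus $\mathcal G$ is a tree, or it has one cycle and $f=m-1$ in the proof of Theorem 1.

By induction, each $L_{jj}L_{jj}^*$ is a Schur complement in a leading block of (1), and is at least $\epsilon$. In particular the memoryless pivots are invertible.

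If there is a cycle, the proof of Lemma 1 gives

$$\Sigma:=L_{mm}L_{mm}^*=X_m^*X_m-\sum_{j<m}Y_{jm}^*Y_{jm}.$$

The first term is memoryless. Each $Y_{jm}$ is a sum of two monomials, with the delays $\phi_v+d_{ve_m}$ for $v\in e_m$. These delays differ by $\delta$. Hence $\Sigma=\gamma+\eta q^\delta+q^{*\delta}\eta$ with $\gamma,\eta\in\mathbb R_\infty$.

We may replace $L_{mm}$ by any $y\in\mathbb R[q,q^*]$ with $yy^*=\Sigma$. Take $\sqrt\Sigma$ if $\delta=0$, and use Lemma 3 in the appendix otherwise. ∎

#### 2.2.2 Back substitution in the singular case

Call a sequence in $\ell_{2+}$ *realisable* if a non-zero polynomial in $q$ annihilates it. These are the sequences $(Cx_0,CAx_0,\dots)$ on which [1] computes. Operators in $\mathbb R[q,q^*]$ preserve them [1, Lemma 1].

**Lemma 2.** *Let the first $f$ columns of a factor $L$ be regular. If $f<m$, suppose that the columns after column $f+1$ vanish. Write $W^*$ for the part of column $f+1$ on and below the diagonal, and suppose that the row $\hat W$ is non-zero everywhere on the unit circle.*

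*If $w$ is realisable and $LL^*z=w$ is solvable in $\ell_{2+}^m$, the following steps give a realisable solution.*

1. *For $j=1,\dots,f$, put $\xi_j=L_{jj}^+\big(w_j-\sum_{i<j}L_{ji}\xi_i\big)$.*
2. *If $f<m$, put $w_i'=w_i-\sum_{j\le f}L_{ij}\xi_j$ for $i>f$. Solve the scalar equation $(WW^*)^2x=Ww'$, and put $(z_{f+1},\dots,z_m)=W^*x$.*
3. *For $j=f,\dots,1$, put $z_j=L_{jj}^+\big(\xi_j-\sum_{i>j}L_{ij}^*z_i\big)$.*

*The equation in step 2 reduces to a finite linear system.*

*Proof.* Let $z^0$ be a solution, and put $\xi^0=L^*z^0$. Regularity gives $\xi_j^0=L_{jj}^+L_{jj}\xi_j^0$ for $j\le f$. By induction, step 1 returns $\xi_j=\xi_j^0$. Consequently $w'=W^*\xi_{f+1}^0$, and $\xi_{f+1}^0$ lies in the range of $W$.

The operator $WW^*$ is Fredholm, so it has the same range as $W$. Any $x$ with $WW^*x=\xi_{f+1}^0$ solves the equation in step 2. Conversely, if $x$ solves that equation, then $WW^*x-\xi_{f+1}^0$ lies both in the range of $W$ and in the kernel of $W^*$. It is therefore zero.

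In step 3, the bracket lies in the range of $L_{jj}$, by regularity. Thus $L^*z=\xi^0$, and $LL^*z=w$.

Finally, choose a non-zero polynomial $\chi$ with $\chi(q)Ww'=0$. For large $N$, the operator $\chi(q)q^N(WW^*)^2$ is a non-zero polynomial in $q$. It annihilates every solution $x$. Its kernel in $\ell_{2+}$ is finite-dimensional and consists of realisable sequences, so $x$ can be sought in that kernel. ∎

### 2.3 Sparse regular factors

The factor in Theorem 1 need not have the form required by Lemma 2. On graphs of bounded degree, the construction in Theorem 2 costs at most a further logarithmic factor. For factors with a single irregular column placed last, this cost is necessary on expanders.

**Theorem 4.** *(i) Let $\mathcal G$ have maximum degree $\Delta$. For $k\ge1$, the factor in Theorem 2 can be chosen with at most $2\Delta\log_2n+4$ non-zero entries in each row.*

*(ii) Let $\mathcal G$ be connected, contain a cycle, and have $n\ge4$. Suppose that at least $c|S|$ edges leave every set $S$ of at most $n/2$ vertices. Then some non-degenerate $M\in\mathbb M_{\mathcal G}$ has the following property. Every factor whose non-zero columns are regular, except possibly the last of them, has at least $c\frac n4\log_2\frac n4$ non-zero entries.*

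*Proof.* (i) In Section 2.1.3 the order of $F$ was free, and each component of $F$ has at most one cycle. Order a spanning tree of each component recursively, as follows. Choose a vertex whose removal leaves subtrees with at most half the vertices. List the edges of those subtrees first, and then the at most $\Delta$ edges at that vertex. The remaining edge of the component, if any, comes last.

Each vertex then lies in at most $\Delta\log_2n+1$ of the sets $S_j$. The Gram–Schmidt vector $g_j$ is supported on $S_j$. By Lemma 1(a), row $i$ has at most $2\Delta\log_2n+2$ non-zero entries in the first $f$ columns.

Column $f+1$ contributes at most one entry. By Lemma 1(b), the later columns contribute at most one more, since $\hat X_i$ is supported in one block and the later $g_j$ lie in distinct blocks.

(ii) Give the $i$th column of $M$ the entries $-1$ and $(q^*)^{2^i}$. By the proof of Theorem 1(ii), $\hat M$ has rank $n$ almost everywhere. So at least $n-1$ of the columns before the last non-zero one have $L_{jj}[\infty]\ne0$. The other columns before it have zero symbol.

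The matrix $B=\hat M(1)P$ is an incidence matrix. By induction, the columns just described agree at $\zeta=1$, up to sign, with those produced by the real Cholesky algorithm for $B^\top B$. A non-zero such column belongs to an edge that merges two components $S,S'$ of the graph of earlier edges. It is a non-zero multiple of

$$B^\top\big(\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|\big),$$

and so has a non-zero entry for every edge leaving $S\cup S'$.

These $n-1$ mergers form a binary tree whose leaves are the vertices. Descending from the root through the larger child, we reach a set of size between $n/4$ and $n/2$. The sizes of the sets merged into being within it, itself included, add up to the total depth of its leaves. This is at least $\frac n4\log_2\frac n4$. The expansion assumption gives the bound. ∎

### 2.4 Limits of polynomial factorisation

Theorem 1 assumes two entries per column, each a monomial. If either assumption is dropped, a factor may fail to exist, whatever diagonal is allowed.

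**Theorem 5.** *Neither of the matrices*

$$\begin{bmatrix}q^*&1&1\\1&q^*&1\\1&1&q^*\end{bmatrix},\qquad\begin{bmatrix}1&0\\1+q^*&1+q^*\\0&1\end{bmatrix}$$

*has a factor.*

*Proof.* If (1) holds, every leading principal minor of its symbol divides the determinant in $\mathbb R[\zeta,\zeta^{-1}]$.

For the first matrix, put $x=1+\zeta+\zeta^{-1}$. Every principal minor of order two equals $9-x^2$, and the determinant is $(3-x)^2(3+2x)$. Where $x=-3$, the minor vanishes and the determinant does not.

For the second, put $y=2+\zeta+\zeta^{-1}$. Both diagonal entries equal $1+y$, and the determinant is $1+2y$. The same contradiction arises where $y=-1$. ∎

## 3 Application in control

Consider the transportation model of [1, 2] on a connected directed graph that may contain cycles. After absorbing a discount factor $r\in(0,1)$, the storage levels obey

$$y_v[t+1]=ry_v[t]+r\sum_{e\text{ into }v}u_e[t-1]-\sum_{e\text{ out of }v}u_e[t],$$

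with $y[0]$ and $u[-1]$ given. The objective is to minimise $\|y\|^2$ over $u\in\ell_{2+}^m$.

Let column $e$ of $M$ have $-1$ at the tail of $e$ and $rq^*$ at its head. As in [1], substitute $u=(1-rq^*)z$. Then $qy=Mz+\bar y$, where

$$\bar y_v[t]=r^{t+1}\Big(y_v[0]+\sum_{e\text{ into }v}u_e[-1]\Big).$$

The optimal inputs therefore correspond to the solutions of

$$M^*Mz=-M^*\bar y. \tag{6}$$

A cycle is balanced exactly when it has equally many links in each direction.

**Corollary 1.** *The matrix $M$ has a factor with all columns regular if and only if all cycles are balanced. Otherwise it has a factor with $n-1$ regular columns, one further non-zero column, and at most $2\Delta\log_2n+4$ non-zero entries per row. In both cases an optimal input exists and can be computed exactly by Lemma 2.*

*Proof.* If all cycles are balanced, Theorem 2 gives a regular factor. The range of $X$ consists of the sequences whose value at each time $t$ lies in the span of the $a_j[t]$, since these vectors are eventually constant. This range is closed. So $M$ has closed range, (6) is solvable, and Lemma 2 applies with $f=m$.

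Now suppose that some cycle has net delay $\delta\ne0$. A left null vector $\omega$ of $\hat M(\zeta)$ satisfies $\omega_{\rm tail}=r\zeta\,\omega_{\rm head}$ on every link. A non-zero one exists only if $(r\zeta)^\delta=1$, and one does exist at $\zeta=1/r$. Thus $\hat M$ has rank $n$ on the unit circle, and smaller rank at $1/r$.

If all columns of a factor were regular, then by (5) its symbol would have exactly $n$ non-zero columns, independent at every $\zeta\ne0$. The symbol of (1) would then have rank $n$ at $1/r$, which is impossible.

In Section 2.1.3, take $H$ to be a spanning tree together with an edge that closes an unbalanced cycle. Such an edge exists, since otherwise the potentials of the tree would balance every cycle. Then $f=n-1$, and Theorem 4(i) gives the sparsity bound.

Since $\hat L$ has rank $n$ on the unit circle, $\hat W$ does not vanish there. Also $MM^*$ is Fredholm, so $M$ has closed range and (6) is solvable. Lemma 2 applies. ∎

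## 4 Conclusions

For vertex–edge matrices of weighted shifts, polynomial Cholesky factors exist on every graph. On a connected graph, one pivot with memory and linear fill-in suffice. When the other columns must be regular, the worst-case number of exceptions is the largest number of vertex-disjoint unbalanced cycles.

Our sparsity bounds count operator entries, whose degrees can grow with the delays along paths, and the constant $5$ has not been optimised. The control application yields the optimal input sequence. We have not derived a sparse static feedback of the kind obtained for trees in [1, 2].

## References

[1] J. Adlercreutz and R. Pates. Cholesky factorisation, and intrinsically sparse linear quadratic regulation. arXiv:2602.03460, 2026.

[2] A. Hansson and J. Löfberg. Sparse feedback implementation for sender–receiver transportation linear-quadratic control. arXiv:2606.23250, 2026.

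[3] M. Heyden, R. Pates and A. Rantzer. A structured linear quadratic controller for transportation problems. *European Control Conference*, 2018.

[4] Yu. Savchuk and K. Schmüdgen. A noncommutative version of the Fejér–Riesz theorem. *Proc. Amer. Math. Soc.* 138, 2010. arXiv:0908.3805.

[5] T. Zaslavsky. Biased graphs I and II. *J. Combin. Theory Ser. B* 47, 1989, and 51, 1991.

[6] A. George and M. T. Heath. Solution of sparse linear least squares problems using Givens rotations. *Linear Algebra Appl.* 34, 1980.

[7] T. F. Coleman, A. Edenbrandt and J. R. Gilbert. Predicting fill for sparse orthogonal factorization. *J. ACM* 33, 1986.

[8] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.

[9] A. Böttcher and B. Silbermann. *Analysis of Toeplitz Operators*. Second edition, Springer, 2006.

## A Factorising the last pivot

The next lemma is used in Theorem 3. It is an explicit special case of the construction in [4], which factorises the time-invariant tail first and then works backwards.

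**Lemma 3.** *Let $\delta\ge1$ and $\gamma,\eta\in\mathbb R_\infty$. Suppose that $\Sigma=\gamma+\eta q^\delta+q^{*\delta}\eta\succeq\epsilon$ for some $\epsilon>0$. Then $\Sigma=yy^*$ for an invertible $y=\alpha+\beta q^\delta$ with $\alpha,\beta\in\mathbb R_\infty$.*

*Proof.* The identity $\Sigma=yy^*$ amounts to

$$\alpha[t]^2+\beta[t]^2=\gamma[t],\qquad\beta[t]\,\alpha[t+\delta]=\eta[t].$$

Let $\gamma$ and $\eta$ be constant from time $s$ onwards. Positivity of the symbol gives $\gamma[\infty]>2|\eta[\infty]|$. For $t\ge s$, solve the equations by

$$\alpha[t]\pm\beta[t]=\sqrt{\gamma[\infty]\pm2\eta[\infty]}.$$

Then $\alpha[t]>|\beta[t]|$ for these $t$.

Now work downwards in $t$, assuming that the equations hold with $\alpha>0$ at all later times. Put $\beta[t]=\eta[t]/\alpha[t+\delta]$. For $z$ supported on the times $t_i=t+i\delta$, $i\ge0$, we have

$$\langle z,\Sigma z\rangle=(\gamma[t]-\beta[t]^2)\,z[t]^2+\sum_{i\ge0}\big(\beta[t_i]z[t_i]+\alpha[t_{i+1}]z[t_{i+1}]\big)^2.$$

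Take $z[t]=1$, and choose the later samples so that every term of the sum vanishes. This sequence eventually decays geometrically, so it lies in $\ell_{2+}$. Hence $\gamma[t]-\beta[t]^2>0$, and we take $\alpha[t]$ to be its positive square root.

Finally, $y=\alpha(1+\alpha^{-1}\beta q^\delta)$. The ratio $|\beta[t]/\alpha[t]|$ is eventually a constant less than one, so the Neumann series for the inverse converges. ∎
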